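\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\w}[1]{\widehat{#1}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Completeness of $Z$-estimators with a learned objective function\\ in symmetric and randomized linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear regression in which either the errors are conditionally symmetric or the regressors are randomized according to a known law. The regressors are bounded and nondegenerate. The conditional densities of the errors belong to a fixed family whose square roots are relatively compact in the Sobolev space $H^1$, but they depend on the covariates in an arbitrary way. For a class of bounded losses, we show that weighted $Z$-estimators form an asymptotically complete class. Given $\varepsilon>0$, there is an integer $k$, free of the sample size and of the covariate space, with the following property. For large $n$, any estimator based on $n$ observations is matched up to $\varepsilon$, at every value of the nuisance parameter, by one $Z$-estimator based on $n+k$ observations, risks being maximized over the regression parameter. This $Z$-estimator has valid sandwich standard errors, again up to $\varepsilon$. No entropy condition is imposed and the weights need not be consistent. With the same accuracy, we express the minimax risk over an arbitrary class of nuisance parameters through the scores of posterior predictive densities, and we characterize the classes on which adaptive estimation is possible.
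\end{abstract}

\section{Introduction}\label{s1}

Let $(X_i,D_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a triplet satisfying
\begin{align}\label{model}
Y=\beta^TD+e,\qquad D\text{ and }e\text{ independent given }X,\qquad E(D|X)=0,
\end{align}
where $\beta\in\R^p$ is to be estimated and the law of $D$ given $X$ is known. The nuisance parameter is the law $\eta$ of $(X,e)$. As explained in Section \ref{s2}, model (\ref{model}) contains heteroscedastic regression with symmetric errors, as well as randomized experiments with a linear treatment effect. Any bounded function $\psi(x,e)$ gives an unbiased estimating equation
\begin{align}\label{zeq}
\sum_{i=1}^nD_i\,\psi(X_i,Y_i-\beta^TD_i)=0,
\end{align}
so the objective function $\psi$ is a tuning parameter, which one tries to learn from the data.

Portier (2015) studies such collections of $Z$-estimators, with symmetric heteroscedastic regression as the main application. He shows that a learned objective function is as good as the best one in the collection if it is consistent, at whatever rate, and ranges over a class of small entropy. Two questions remain. When the covariates are numerous, or act on the errors in an irregular way, the best objective function cannot be estimated consistently. What is the efficiency bound in that case? And is anything lost by keeping to the collection, rather than using some entirely different estimator?

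This paper answers both questions for model (\ref{model}). We assume that $D$ is bounded and nondegenerate, that the conditional densities of $e$ stay in a compact family, and that the loss $L$ is a mixture of bounded symmetric losses on contrasts; see (a1) to (a3) below. Nothing is assumed on the way the density of $e$ varies with $x$. For an estimator $T$, put
\begin{align*}
R_n(T,\eta)=\sup_{|\beta|\le1}E_{\beta,\eta}L\big(\sqrt n(T-\beta)\big).
\end{align*}
Our main result, Theorem \ref{thcomplete}, states that for each $\varepsilon>0$ there is a \emph{fixed} integer $k$ such that, for large $n$, to every $T$ there corresponds a $Z$-estimator $\w\beta$ with
\begin{align*}
R_{n+k}(\w\beta,\eta)\le R_n(T,\eta)+\varepsilon\qquad\text{for all }\eta\text{ simultaneously.}
\end{align*}
The objective function of $\w\beta$ is a weighted sum of finitely many fixed functions. The weights of an observation are computed from its covariate and from the covariates and residuals of the other observations. Moreover, $\w\beta$ is within $\varepsilon$ of normality after the usual studentization, at every $\eta$, whether or not $T$ has any such property. Thus whatever an estimator gains from smoothness, sparsity or prior knowledge about $\eta$ can also be gained by tuning the objective function.

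The efficiency bound comes out of the same proof. Let $s_\eta(x,e)$ be the location score of the density of $e$ given $X=x$, and let $\Gamma(x)=E(DD^T|X=x)$. The classical bound is governed by $I_\eta=E_\eta[\Gamma(X)s_\eta(X,e)^2]$. Theorem \ref{thminimax} shows that, over an arbitrary class of nuisance parameters, $I_\eta$ has to be replaced by the \emph{predictive information}
\begin{align}\label{predinfo}
\cI_m=\frac1m\sum_{i=1}^m\Gamma(X_i)\,\big\{E[s_\eta(X_i,e_i)\,|\,X_1,e_1,\ldots,X_m,e_m]\big\}^2,
\end{align}
where $\eta$ is drawn from a least favourable prior on the class and $m=n+O(1)$. No constant factor is lost, either in the risk or in the sample size.

Most earlier work concerns the case where consistent estimation of the objective function is possible. This includes adaptation to the error density (Stone, 1975; Bickel, 1982; Manski, 1984) and to the variance function (Carroll, 1982; Robinson, 1987). Klaassen (1987) proves that efficient estimation implies consistent estimation of the influence function. His theorem is pointwise in the nuisance parameter and does not relate the two sample sizes. Theorem \ref{thadapt} is a uniform version for model (\ref{model}), in which the sample sizes differ by an arbitrarily slowly growing amount. Without consistency, sharp results are known for particular structures, notably incidental parameters (Bickel and Klaassen, 1986; van der Vaart, 1988) and completely unrestricted nuisance functions (Robins and Ritov, 1997). For general classes, the closest work we know is by Mou, Wainwright and Bartlett (2022), who consider linear functionals with a known propensity score. They bound the risk of two-stage estimators by the efficient variance plus twice the error of a learner trained on half of the sample, and they give local minimax lower bounds whose constants are not sharp.

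Several of our tools are borrowed. Learning the score from a statistic that is sufficient for the nuisance parameter, at a suitably modified first-step estimator, goes back at least to van der Vaart (1988); Rosenbaum (2002) uses a related device in experiments. We measure the quality of an objective function by the score matching criterion (Hyv\"arinen, 2005), whose link with the asymptotic variance is exploited by Feng, Kao, Xu and Samworth (2024). Averaging over subsamples stabilizes any learner (Soloff, Barber and Willett, 2024). Finally, it is known that revealing a few coordinates of a random vector decorrelates the others (Montanari, 2008; Raghavendra and Tan, 2012). The coordinates that matter here are the scores $s_\eta(X_i,e_i)$, and these cannot be revealed to a statistician. The central step of our proof shows that a bounded number of \emph{ordinary observations} has the same effect. The likelihood, integrated against any prior on $\eta$, then behaves like that of a normal shift with the random information (\ref{predinfo}).

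Section \ref{s2} presents the two examples. Section \ref{s3} treats in turn the limit law of $Z$-estimators with arbitrary learned weights, the information bound, completeness and adaptation. Section \ref{s4} returns to weighted regression, and the Appendix collects two analytic lemmas.

\section{Examples}\label{s2}

\begin{example}[regression with symmetric errors]\label{exsym}
Let $Y=\beta^Td(X)+e$, where $d$ is a known function that does not vanish, for instance $d(x)=(1,x^T)^T$. Suppose that the density of $e$ given $X$ is even. Draw an independent uniform sign $\xi$. Then $\xi Y=\beta^TD+\xi e$ with $D=\xi d(X)$. Given $X$, the variable $\xi e$ has the law of $e$ and is independent of $\xi$, so $(X,D,\xi Y)$ follows (\ref{model}). Since $(X,Y)$ can be recovered from this triplet, the two experiments are equivalent.
\end{example}

\begin{example}[randomized experiments]
A treatment $A$ is drawn from a known law given $X$, and the outcome is $Y=Y_0+\beta^TA$, where $Y_0$ is independent of $A$ given $X$. This is (\ref{model}) with $D=A-E(A|X)$ and $e=Y_0+\beta^TE(A|X)$. The variable $e$ is not assumed to be centred. Hence $\eta$ contains the regression function of the outcome on the covariates, and the choice of $\psi$ in (\ref{zeq}) includes covariate adjustment.
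\end{example}

\section{Complete class theory}\label{s3}

The covariate takes values in a standard Borel space $\mathcal X$ endowed with a $\sigma$-finite measure $\mu$. We write $\pi(\cdot|x)$ for the known law of $D$ given $X=x$, and $f_x$ for the density of $e$ given $X=x$. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $J\succeq t$ means that $J-t\,\mathrm{Id}$ is positive semidefinite. We work under the following conditions.
\begin{enumerate}[({a}1)]
\item $|D|\le B$, $E\Gamma(X)\succeq1/B$, and $X$ has a density with respect to $\mu$.
\item Each $f_x$ belongs to a set $\cF$ of densities such that $\{\sqrt f:f\in\cF\}$ is relatively compact in $H^1(\R)$, that is, for the norm $\|u\|_2+\|u'\|_2$.
\item $L(v)=\lambda\{c:|c^Tv|>1\}$ for a probability measure $\lambda$ on $\R^p$.
\end{enumerate}
Condition (a2) holds for a location--scale family built on any density with finite Fisher information, provided that the location and the logarithm of the scale are bounded. Condition (a3) covers the indicator $\one\{|c^Tv|>t\}$ and the truncated quadratic loss $p^{-1}\sum_l\min(v_l^2/t,1)$.

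Let $\cH$ be the set of all $\eta$ satisfying (a1) and (a2). A \emph{prior} is a finitely supported probability measure on $\cH$. Estimators may be randomized. \emph{Constants and thresholds never depend on $\mathcal X$, $\mu$, $\pi$ or $\eta$.} They depend only on $p$, $B$, $\cF$, $L$ and on the quantities fixed in each statement. In particular, the dimension of $X$ may grow with $n$ at any speed.

Write $s_f=-f'/f$ on $\{f>0\}$, $s_f=0$ elsewhere, and $s_\eta(x,e)=s_{f_x}(e)$. By Lemma \ref{lemF} in the Appendix, the variables $s_\eta(X,e)^2$ are uniformly integrable over $\eta$, and
\begin{align*}
\iota=\sup_{f\in\cF}\int s_f^2f<\infty,\qquad c_0=\inf_{f\in\cF}\int\tanh'(e)f(e)\,de>0.
\end{align*}
We set $b=c_0^2/(4B)$. The quality of an objective function is measured by the matrix
\begin{align}\label{defJ}
J_\eta(\psi)=E_\eta[\Gamma(2\psi s_\eta-\psi^2)]=I_\eta-E_\eta[\Gamma(\psi-s_\eta)^2].
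\end{align}
Here the expectation is over a new pair $(X,e)$, so $J_\eta(\psi)$ is random when $\psi$ is. If $\psi$ and its derivative $\psi'$ in $e$ are bounded, integration by parts allows us to replace $\psi s_\eta$ by $\psi'$. In particular, $I_\eta\succeq J_\eta(c_0\tanh)\succeq4b$.

Let $\Phi$ be the standard normal distribution function. The risk of the law $N(0,J^{-1})$ is
\begin{align*}
r(J)=\int2\Phi\big(-(c^TJ^{-1}c)^{-1/2}\big)\lambda(dc),
\end{align*}
and we put $r(J)=1$ if $J$ is not positive definite. For $c\ne0$, the map $J\mapsto(c^TJ^{-1}c)^{-1}=\min_{c^Tu=1}u^TJu$ is concave and nondecreasing, while $a\mapsto\Phi(-\sqrt a)$ is convex and decreasing. Hence $r$ is convex and nonincreasing on positive definite matrices. Being convex with values in $[0,1]$, it is $(1/b)$-Lipschitz on $\{J\succeq b\}$.

Both our upper and lower bounds start from the following description of the local experiment.

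\begin{lemma}\label{lemlocal}
Let $s^*_\eta=s_\eta\one\{|s_\eta|\le N^{1/4}\}$ and fix $H>0$. Uniformly over $\eta\in\cH$ and $|\beta|\le H/\sqrt N$, the law of $N$ observations is within $o(1)$, in total variation, of the following one. The pairs $M_i=(X_i,Y_i)$ are independent with law $\eta$. Given these pairs, the $D_i$ are independent with densities $d\mapsto1+\beta^Td\,s_\eta^*(M_i)$ with respect to $\pi(\cdot|X_i)$.
\end{lemma}

\begin{proof}
These are densities for large $N$, since $\pi(\cdot|x)$ is centred. Fix $(x,d)$, put $f=f_x$ and $t=\beta^Td$, and let $s_f^*$ be the truncated score. By Lemma \ref{lemF} and the bound $|\sqrt{1+a}-1-a/2|\le a^2$,
\begin{align*}
\big\|\sqrt{f(\cdot-t)}-\sqrt{f(1+ts_f^*)}\big\|_2\le o(|t|)+|t|\,\|(s_f-s_f^*)\sqrt f\|_2+t^2N^{1/4}\sqrt\iota=o(N^{-1/2})
\end{align*}
uniformly. The squared Hellinger distance is thus $o(1/N)$ for one observation, and $o(1)$ for $N$ observations.
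\end{proof}

\subsection{Weak convergence with arbitrary learned weights}\label{s31}

A \emph{dictionary} is a finite set $\psi_1,\ldots,\psi_K$ of smooth, compactly supported functions on $\R$. A \emph{learner of size $m$} is a measurable map $(S,x)\mapsto w(S;x)$ from $(\mathcal X\times\R)^m\times\mathcal X$ to the probability simplex of $\R^K$. It produces the objective function
\begin{align*}
\psi_S(x,e)=\sum_{j=1}^Kw_j(S;x)\psi_j(e).
\end{align*}
Given $\tau>0$, the \emph{$Z$-estimator of the learner}, based on $N>m$ observations, is defined in three steps.
\begin{enumerate}[(1)]
\item Let $\w\beta^{(0)}$ minimize $\sum_i\log\cosh(Y_i-\beta^TD_i)$. Put $\widetilde\beta=\w\beta^{(0)}+\tau\zeta/\sqrt N$, where $\zeta$ is an independent standard normal vector. Let $\widetilde e_i=Y_i-\widetilde\beta^TD_i$.
\item For $\alpha\subset\{1,\ldots,N\}$ of size $m$, let $S_\alpha=(X_l,\widetilde e_l)_{l\in\alpha}$. Let $\w w_i$ be the average of $w(S_\alpha;X_i)$ over all such $\alpha$ that do not contain $i$, and put $\w\psi_i=\sum_j\w w_{ij}\psi_j$.
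\item Let $\w\beta$ be the solution of $\sum_iD_i\w\psi_i(Y_i-\beta^TD_i)=0$ in the ball $|\beta-\widetilde\beta|\le N^{-1/4}$. If there is not exactly one solution, put $\w\beta=\widetilde\beta$.
\end{enumerate}
The sandwich variance is $\w V=\w G^{-1}\w\Sigma\w G^{-1}$, or the identity if $\w G$ is singular, where
\begin{align*}
\w G=\frac1N\sum_{i=1}^N\Gamma(X_i)\w\psi_i'(\widetilde e_i),\qquad\w\Sigma=\frac1N\sum_{i=1}^N\Gamma(X_i)\w\psi_i(\widetilde e_i)^2.
\end{align*}
We also define $\w J=2\w G-\w\Sigma$ and the event $\cE=\{\w J\succeq b\}$. On $\cE$ we have $\w G\succeq b/2$ and
\begin{align}\label{sandwich}
\w V\preceq\w J^{-1}.
\end{align}
Indeed, $G\Sigma^{-1}G-(2G-\Sigma)=(G-\Sigma)\Sigma^{-1}(G-\Sigma)\succeq0$, and a singular $\Sigma$ is handled by continuity.

\begin{theorem}\label{thupper}
Assume (a1) and (a2), and fix a dictionary and $\varepsilon>0$. There exist $\tau$ and $k_0$ such that the following holds for every $m$, every learner of size $m$, every $N\ge m+k_0$ and every $(\beta,\eta)\in\R^p\times\cH$.
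\begin{enumerate}[(i)]
\item If $\Lambda$ is convex, nonincreasing and $\kappa$-Lipschitz on symmetric matrices, then
\begin{align*}
E\Lambda(\w J)\le E\Lambda(J_\eta(\psi_S))+\kappa\varepsilon,\qquad\text{where }S\sim\eta^{\otimes m}.
\end{align*}
\item For every $c\neq0$ and every real measurable function $t=t(\w J)$,
\begin{align*}
\Big|P\Big(\cE,\ \sqrt Nc^T(\w\beta-\beta)\le t\,(c^T\w Vc)^{1/2}\Big)-E[\one_\cE\Phi(t)]\Big|\le\varepsilon.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
All bounds below are uniform over learners, because $\psi_S$ and its first two derivatives are bounded by constants that depend on the dictionary only. In particular $\w J$ is bounded. A change of law of size $\delta$ in total variation therefore modifies (i) by $O(\kappa\delta)$ and (ii) by $O(\delta)$.

\medskip\noindent\textit{Step 1: removing the first-step estimator.} The criterion defining $\w\beta^{(0)}$ is convex and its summands have bounded derivatives of orders one to three. At the true $\beta$, their gradient is centred and their expected Hessian is $\succeq c_0/B$. Hence $\sqrt N(\w\beta^{(0)}-\beta)$ is uniformly bounded in probability as $N\to\infty$. Put $h=\sqrt N(\beta-\widetilde\beta)$. The joint law of $h$ and the data is within
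\begin{align*}
E\min\big(1,\sqrt N|\w\beta^{(0)}-\beta|/\tau\big)
\end{align*}
of the law under which $h\sim N(0,\tau^2\mathrm{Id})$ is independent of the data. We choose $\tau$ so that this is small, and then $H$ so that $P(|h|>H)$ is small. It remains to treat a deterministic $h$ with $|h|\le H$.

The triplets $(X_i,D_i,\widetilde e_i)$ then follow model (\ref{model}) with parameter $h/\sqrt N$. We replace their law by that of Lemma \ref{lemlocal}. Thus the $M_i=(X_i,\widetilde e_i)$ are independent with law $\eta$, and $\w\psi_i$, $\w G$, $\w\Sigma$ are functions of $M=(M_1,\ldots,M_N)$.

\medskip\noindent\textit{Step 2: averages over subsamples.} Put $k=N-m$ and let $\mathrm{av}$ denote an average. Suppose that $F(\psi,\cdot)$ has a bounded second moment under $\eta$. Then
\begin{align}\label{cv}
\frac1N\sum_i\underset{\alpha\not\ni i}{\mathrm{av}}\,F(\psi_{S_\alpha},M_i)
=\underset{\alpha}{\mathrm{av}}\,\frac1k\sum_{i\notin\alpha}F(\psi_{S_\alpha},M_i)
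=\underset{\alpha}{\mathrm{av}}\int F(\psi_{S_\alpha},\cdot)\,d\eta+O_{L_2}(k^{-1/2}),
\end{align}
because, given $S_\alpha$, the inner sum has $k$ independent terms. Take $F=\Gamma(2\psi'-\psi^2)$, which is concave in $\psi$. Jensen's inequality and (\ref{cv}) give
\begin{align*}
\w J\succeq\mathrm{av}_\alpha J_\eta(\psi_{S_\alpha})+O_{L_2}(k^{-1/2}).
\end{align*}
Statement (i) follows from the three properties of $\Lambda$. Next take $F=\Gamma(\psi'-\psi s_\eta)$, whose integral is zero. We obtain
\begin{align}\label{Gstar}
G^*:=\frac1N\sum_i\Gamma(X_i)\w\psi_i(\widetilde e_i)s_\eta^*(M_i)=\w G+o_P(1)\qquad\text{as }k\to\infty,
\end{align}
the truncation of $s_\eta$ being negligible by uniform integrability.

\medskip\noindent\textit{Step 3: conditional normality.} Given $M$, the vector $U=N^{-1/2}\sum_iD_i\w\psi_i(\widetilde e_i)$ is a sum of independent terms of size $O(N^{-1/2})$. Its mean is $G^*h$ and its covariance is $\w\Sigma+O(N^{-1/4})$. For every unit vector $u$, the Cauchy--Schwarz inequality gives
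\begin{align*}
(u^TG^*u)^2\le B^2\,(u^T\w\Sigma u)\,N^{-1}\sum_is_\eta(M_i)^2.
\end{align*}
By (\ref{Gstar}), $\w\Sigma$ is therefore bounded below by a positive constant on $\cE$, outside an $M$-measurable event of vanishing probability.

At $\widetilde\beta+v/\sqrt N$, the estimating function multiplied by $N^{-1/2}$ is a gradient in $v$. Its value at $v=0$ is $U=O_P(1)$, and its Jacobian is $-\w G+o_P(1)$ uniformly over $|v|\le N^{1/4}$. On $\cE$, outside an event of vanishing probability, it is thus the gradient of a strongly concave function, and it has a unique zero $\w v=\w G^{-1}U+o_P(1)$ in this ball. By (\ref{Gstar}),
\begin{align*}
\sqrt N(\w\beta-\beta)=\w v-h=\w G^{-1}\{U-E(U|M)\}+o_P(1)\qquad\text{on }\cE.
\end{align*}
We may assume $|c|=1$. The Berry--Esseen theorem, applied conditionally on $M$, now gives (ii).
\end{proof}

\begin{remark}
The learner may be discontinuous in the data and its output need not converge. Stochastic equicontinuity is not needed because, under the law of Lemma \ref{lemlocal}, the weights are fixed once $M$ is given. The perturbation $\tau\zeta/\sqrt N$ takes the place of Le Cam's discretization of the first-step estimator.
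\end{remark}

\subsection{The information bound}\label{s32}

Fix a prior $\Pi$. Draw $\eta$ from $\Pi$, and then independent pairs $M_i=(X_i,e_i)$, $i\ge0$, from $\eta$. For a set $S$ of such pairs, not containing $M_0$, the density of $e_0$ given $S$ and $X_0=x$ is the predictive density $q_{S,x}=E(f_x|S,X_0=x)$. It belongs to the convex hull of $\cF$. Let $\sigma_S(x,\cdot)$ be its score. By Bayes' formula,
\begin{align}\label{bayes}
\sigma_S(M_0)=E[s_\eta(M_0)\,|\,S,M_0].
\end{align}
The next theorem says that the predictive information (\ref{predinfo}) limits every estimator, and that it is also the quality of the objective function $\sigma_S$.

\begin{theorem}\label{thlower}
Assume (a1) to (a3) and fix $\varepsilon>0$. There exist $k$ and $n_0$ such that, for $n\ge n_0$ and every prior $\Pi$, all but at most $\varepsilon k$ of the integers $m\in\{n+1,\ldots,n+k\}$ have the following properties.
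\begin{enumerate}[(i)]
\item Every estimator $T$ based on $n$ observations satisfies $\int R_n(T,\eta)\Pi(d\eta)\ge Er(\cI_m)-\varepsilon$.
\item $P(\cI_m\succeq2b)\ge1-\varepsilon$.
\item $E|\cI_m-J_\eta(\sigma_S)|\le\varepsilon$, where $S=(M_{l+1},\ldots,M_m)$ and $l=\lfloor\sqrt k\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: choice of $m$.} By (\ref{bayes}), $\sigma_{(M_1,\ldots,M_j)}(M_0)$ is a martingale in $j$. Its second moment $a_j$ is nondecreasing and at most $\iota$, so
\begin{align*}
\sum_{m=n+1}^{n+k}(a_{m-1}-a_{m-l})\le l\iota.
\end{align*}
Consequently, all but at most $k^{3/4}$ values of $m$ satisfy
\begin{align}\label{good}
a_{m-1}-a_{m-l}\le\iota k^{-1/4}.
\end{align}
It suffices to show that the errors in (i) to (iii) tend to zero along every sequence for which $k\to\infty$, $k/n\to0$ and $m$ satisfies (\ref{good}). Along such a sequence $\mathcal X$, $\mu$, $\pi$, $\Pi$ and $T$ may all vary. Indeed, if the theorem were false, every large $k$ would provide a counterexample with $n\ge k^2$.

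Put $M=(M_1,\ldots,M_m)$, $\Gamma_i=\Gamma(X_i)$, and
\begin{align*}
s_i=s_\eta(M_i),\qquad\bar s_i=E(s_i|M),\qquad s_1^\circ=E(s_1|M_1,M_3,\ldots,M_m).
\end{align*}
Exchangeability, the orthogonality of martingale increments and (\ref{good}) give
\begin{align}\label{stable}
\|\bar s_1-s_1^\circ\|_2\to0,\qquad\max_{i\le l}\|\bar s_i-\sigma_S(M_i)\|_2\to0.
\end{align}
We shall use repeatedly that the $s_i^2$, and hence all their conditional expectations, are uniformly integrable. The notation $\simeq$ means that the difference tends to zero in $L_1$.

\medskip\noindent\textit{Step 2: the scores are almost uncorrelated a posteriori.} Let $C_{ij}=\cov(s_i,s_j|M)$. Let $g=g(M)$ be the sign of $C_{12}$, defined everywhere with $|g|\le1$, and put $u=s_1-s_1^\circ$. By (\ref{stable}),
\begin{align*}
E|C_{12}|=E[g\,(s_1-\bar s_1)s_2]=E[g\,u\,s_2]+o(1).
\end{align*}
The variable $u$ does not involve $e_2$. We integrate with respect to $e_2$, keeping $\eta$ and all other variables fixed. With $f=f_{X_2}$ and $t>0$,
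\begin{align*}
\int gs_ff=-\int gf'=\frac1t\int\{g(e)-g(e-t)\}f(e)\,de+\rho,\qquad|\rho|\le\omega(t),
\end{align*}
where $\omega$ is the modulus of Lemma \ref{lemF}. The difference in braces is a function of $M$ bounded by $2$, and $E(u|M)=\bar s_1-s_1^\circ$. Therefore
\begin{align*}
|E[g\,u\,s_2]|\le\frac2t\|\bar s_1-s_1^\circ\|_2+\sqrt\iota\,\omega(t).
\end{align*}
Using (\ref{stable}) and then letting $t\to0$, we get $E|C_{12}|\to0$. Since $C_{ij}^2\le C_{ii}C_{jj}$, we have for every $t>0$
\begin{align*}
\frac1{m^2}\sum_{i,j}C_{ij}^2\le\frac t{m^2}\sum_{i,j}|C_{ij}|+2\Big(\frac1m\sum_iC_{ii}\Big)\Big(\frac1m\sum_iC_{ii}\one\{C_{ii}>t\}\Big).
\end{align*}
Exchangeability and the uniform integrability of $C_{ii}$ now yield
\begin{align}\label{HS}
m^{-2}\sum_{i,j}C_{ij}^2\overset P\longrightarrow0.
\end{align}

\medskip\noindent\textit{Step 3: proof of (ii) and (iii).} We have $\bar s_i^2\ge2c_0\tanh(e_i)\bar s_i-c_0^2$. Hence $\cI_m$ dominates the conditional expectation, given $M$, of
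\begin{align*}
\frac1m\sum_i\Gamma_i\{2c_0\tanh(e_i)s_i-c_0^2\}\simeq E_\eta[\Gamma\{2c_0\tanh'(e)-c_0^2\}]\succeq4b.
\end{align*}
This proves (ii).

Given $M$, each entry of $m^{-1}\sum_i\Gamma_i\bar s_i(s_i-\bar s_i)$ is centred, with variance at most
\begin{align*}
B^4\Big(m^{-1}\sum_i\bar s_i^2\Big)\Big(m^{-2}\sum_{i,j}C_{ij}^2\Big)^{1/2}.
\end{align*}
By (\ref{HS}) this matrix tends to zero in probability, and then in $L_1$ by uniform integrability. This is the first of the relations
\begin{align*}
\cI_m&\simeq\frac1m\sum_{i\le m}\Gamma_i(2\bar s_is_i-\bar s_i^2)\simeq\frac1l\sum_{i\le l}\Gamma_i(2\bar s_is_i-\bar s_i^2)\\
&\simeq\frac1l\sum_{i\le l}\Gamma_i\{2\sigma_S(M_i)s_i-\sigma_S(M_i)^2\}\simeq J_\eta(\sigma_S).
\end{align*}
For the second one, the summands are exchangeable, so the first $l$ behave as a sample without replacement from all $m$. The third follows from (\ref{stable}). For the last one, the summands are independent given $(\eta,S)$, with mean $J_\eta(\sigma_S)$. In the second and the last relations, truncating the summands at level $t$ leaves an error $O(t/\sqrt l)$, and the remainder is uniformly small in $L_1$ when $t$ is large. This proves (iii).

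\medskip\noindent\textit{Step 4: the integrated likelihood is almost a product.} With $s_\eta^*$ as in Lemma \ref{lemlocal} for $N=m$, define
\begin{align*}
v_i=s_\eta^*(M_i)\one\Big\{\sum_js_j^2\le m(\iota+1)\Big\},\qquad\bar v_i=E(v_i|M).
\end{align*}
The indicator equals one with probability tending to one, and $\|v_i-s_i\|_2\to0$. The Frobenius distance between the conditional covariance matrices of $v$ and $s$ is at most
\begin{align*}
E(|v-s|^2|M)^{1/2}\big\{E(|v|^2|M)^{1/2}+E(|s|^2|M)^{1/2}\big\}=o_P(m).
\end{align*}
So (\ref{HS}) also holds with $\cov(v_i,v_j|M)$ in place of $C_{ij}$.

Fix $h\in\R^p$. Consider $m$ observations with $\beta=h/\sqrt n$ and $\eta\sim\Pi$. By Lemma \ref{lemlocal}, up to $o(1)$ in total variation, the pairs $(X_i,Y_i)$ have the law of $M$, and given $M$ the vector $(D_i)$ has density
\begin{align*}
\mathcal K_h(d_1,\ldots,d_m)=E\Big[\prod_i(1+n^{-1/2}h^Td_iv_i)\,\Big|\,M\Big]
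\end{align*}
with respect to $\pi_M=\bigotimes_i\pi(\cdot|X_i)$. We compare it with $\mathcal L_h=\prod_i(1+n^{-1/2}h^Td_i\bar v_i)$ by the usual second moment method (Ingster and Suslina, 2003). Let $v'$ be a conditionally independent copy of $v$ given $M$, and put
\begin{align*}
\gamma_i=\int\frac{(h^Td)^2}{1+n^{-1/2}h^Td\,\bar v_i}\,\pi(\mathrm dd|X_i).
\end{align*}
For large $n$, $0\le\gamma_i\le2B^2|h|^2$. Since $\pi(\cdot|X_i)$ is centred,
\begin{align*}
\int\frac{\mathcal K_h^2}{\mathcal L_h}\,d\pi_M=E\Big[\prod_i\Big\{1+\frac{\gamma_i}n(v_i-\bar v_i)(v_i'-\bar v_i)\Big\}\,\Big|\,M\Big]\le E[\exp(Q)|M],
\end{align*}
where $Q=n^{-1}\sum_i\gamma_i(v_i-\bar v_i)(v_i'-\bar v_i)$. The variable $Q$ is bounded by a constant, because $|v|^2$, $|v'|^2$ and $|\bar v|^2$ are at most $m(\iota+1)$. Furthermore,
\begin{align*}
E(Q|M)=0,\qquad E(Q^2|M)=n^{-2}\sum_{i,j}\gamma_i\gamma_j\cov(v_i,v_j|M)^2\overset P\longrightarrow0.
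\end{align*}
The chi-square divergence of $\mathcal K_h$ from $\mathcal L_h$ thus tends to zero in probability. We may replace $\mathcal K_h$ by $\mathcal L_h$ at a cost of $o(1)$ in total variation.

\medskip\noindent\textit{Step 5: proof of (i).} Put $\bar I=n^{-1}\sum_i\Gamma_i\bar v_i^2$. This matrix is bounded and $\bar I\simeq\cI_m$. Consider any sequence of values of $M$ along which $\bar I$ converges to some $I$. We have $\max_i|\bar v_i|\le m^{1/4}$. So, under $\pi_M$ and uniformly for $h$ in compact sets,
\begin{align*}
\log\mathcal L_h=h^T\Delta_n-h^TIh/2+o_P(1),\qquad\Delta_n=n^{-1/2}\sum_iD_i\bar v_i,
\end{align*}
and $\Delta_n$ converges in law to $\Delta\sim N(0,I)$ by Lindeberg's theorem. Let $\nu=N(0,t^2\mathrm{Id})$ and $H>0$. Fatou's lemma gives
\begin{align*}
&\liminf\int_{|h|\le H}\int L(\sqrt nT-h)\,\mathcal L_h\,d\pi_M\,\nu(dh)\\
&\qquad\ge E\inf_{a\in\R^p}\int_{|h|\le H}L(a-h)\exp(h^T\Delta-h^TIh/2)\,\nu(dh)\ \ge\ r(I+t^{-2}\mathrm{Id})-\nu(|h|>H).
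\end{align*}
For the last inequality, note that the posterior law of $h$ in the limit experiment is normal with precision $I+t^{-2}\mathrm{Id}$. Its mean is a Bayes rule, because among intervals of a given length a normal law gives most mass to the central one.

By the subsequence argument, this bound holds with $\bar I$ in place of $I$, up to an $o(1)$ that is uniform in $M$. We integrate over $M$, and use Step 4 with dominated convergence in $h$. This gives
\begin{align*}
\int R_n(T,\eta)\Pi(d\eta)\ge Er(\bar I+t^{-2}\mathrm{Id})-\nu(|h|>H)-o(1).
\end{align*}
Let $H\to\infty$ and then $t\to\infty$. Statement (i) follows from (ii), from $\bar I\simeq\cI_m$ and from the Lipschitz property of $r$.
\end{proof}

\begin{remark}
The posterior variances $C_{ii}$ need not be small, and the posterior law of $\eta$ need not concentrate. Only the covariances are shown to vanish. This is why the theorem applies when consistent estimation of the score is impossible.
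\end{remark}

\subsection{Completeness and efficiency}\label{s33}

We now pass from one objective function for each prior to a single learner. Fix $\varepsilon\in(0,1)$, put $\kappa=1/(b\varepsilon)$, and define on symmetric matrices
\begin{align*}
\Lambda(J)=\inf\{r(J+t\,\mathrm{Id})+\kappa t\ :\ t\ge0,\ J+t\,\mathrm{Id}\succeq2b\}.
\end{align*}
This function is convex, as a partial minimum of a convex function. It is also nonincreasing and $\kappa$-Lipschitz. The definition and the Lipschitz property of $r$ give
\begin{align}\label{Lambda}
\begin{aligned}
&\Lambda(J)=r(J)\ \text{ if }J\succeq2b,&\qquad&\Lambda(J)\le1+2/\varepsilon\ \text{ if }J\succeq0,\\
&\Lambda(J)\ge r(J)\ \text{ if }J\succeq b,&&\Lambda(J)\ge1/\varepsilon\ \text{ if }J\not\succeq b.
\end{aligned}
\end{align}
We take the dictionary of Lemma \ref{lemdict}, with $\delta$ such that $\kappa B^2(\delta+2\sqrt{\iota\delta})\le\varepsilon$. We take $\tau$ and $k_0$ from Theorem \ref{thupper}, applied with accuracy $\varepsilon/(1+\kappa)$. The error of the normal approximation for $\w\beta$ is denoted by
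\begin{align*}
\mathrm{Kol}(\beta,\eta)=\sup_{c\ne0,\ t\in\R}\big|P_{\beta,\eta}\big(\sqrt Nc^T(\w\beta-\beta)\le t(c^T\w Vc)^{1/2}\big)-\Phi(t)\big|.
\end{align*}

\begin{lemma}\label{lemminimax}
Let $\cH_0\subset\cH$, $g:\cH_0\to[0,\infty)$ and $m\ge1$. Suppose that for every prior $\Pi$ on $\cH_0$ we have $E\Lambda(J_\eta(\sigma_S))\le\int g\,d\Pi$, for a sample $S$ of some size at most $m$. Then there is a learner of size $m$ such that
\begin{align}\label{learner}
E_\eta\Lambda(J_\eta(\psi_S))\le g(\eta)+\varepsilon\qquad\text{for all }\eta\in\cH_0.
\end{align}
For $N\ge m+k_0$, $\beta\in\R^p$ and $\eta\in\cH_0$, its $Z$-estimator satisfies
\begin{align*}
E_{\beta,\eta}L\big(\sqrt N(\w\beta-\beta)\big)\le g(\eta)+4\varepsilon,\qquad\mathrm{Kol}(\beta,\eta)\le\varepsilon\{g(\eta)+3\}.
\end{align*}
\end{lemma}

\begin{proof}
Given $\Pi$, let $w(S;x)$ put all its weight on the element of the dictionary that is closest to $\sigma_S(x,\cdot)$ in $L_2(q_{S,x})$. Surplus observations are ignored. Then $E(\psi_S-\sigma_S)^2(M_0)\le\delta$, while $E(s_\eta-\sigma_S)^2(M_0)\le\iota$. By (\ref{defJ}),
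\begin{align*}
E|J_\eta(\psi_S)-J_\eta(\sigma_S)|\le B^2(\delta+2\sqrt{\iota\delta})\le\varepsilon/\kappa.
\end{align*}
So this learner satisfies (\ref{learner}) on average over $\Pi$.

Choose a probability measure equivalent to $(\mu\otimes de)^{\otimes m}\otimes\mu$. In the corresponding $L_2$ space, the learners form a closed, bounded and convex set, which is weakly compact. For each $\eta$, the left-hand side of (\ref{learner}) is convex in $w$, since $J_\eta$ is concave and $\Lambda$ is convex and nonincreasing. It is norm continuous by dominated convergence, hence weakly lower semicontinuous. By the minimax theorem of Sion (1958), for each finite subset of $\cH_0$ there is a learner satisfying (\ref{learner}) on that subset. The finite intersection property gives one that satisfies it on all of $\cH_0$.

By Theorem \ref{thupper}(i), $E\Lambda(\w J)\le g(\eta)+2\varepsilon$. Apply Theorem \ref{thupper}(ii) with $t=\pm(c^T\w J^{-1}c)^{-1/2}$, use (\ref{sandwich}), and integrate over $c$ with respect to $\lambda$. Together with (\ref{Lambda}), this gives
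\begin{align*}
EL\big(\sqrt N(\w\beta-\beta)\big)\le E[\one_\cE\,r(\w J)+\one_{\cE^c}]+2\varepsilon\le E\Lambda(\w J)+2\varepsilon.
\end{align*}
Finally, $\mathrm{Kol}(\beta,\eta)\le\varepsilon+P(\cE^c)$, and $P(\cE^c)\le\varepsilon E\Lambda(\w J)$ by (\ref{Lambda}).
\end{proof}

\begin{theorem}[completeness]\label{thcomplete}
Assume (a1) to (a3) and fix $\varepsilon>0$. There exist a dictionary, $\tau>0$, and integers $k$ and $n_0$ with the following property. For every $n\ge n_0$ and every estimator $T$ based on $n$ observations, there is a learner whose $Z$-estimator, based on $N=n+k$ observations, satisfies
\begin{align*}
E_{\beta,\eta}L\big(\sqrt N(\w\beta-\beta)\big)\le R_n(T,\eta)+\varepsilon\qquad\text{and}\qquad\mathrm{Kol}(\beta,\eta)\le\varepsilon
\end{align*}
for all $\beta\in\R^p$ and all $\eta\in\cH$.
\end{theorem}

\begin{proof}
It suffices to obtain both bounds with $6\varepsilon$, for $\varepsilon<1$. Apply Theorem \ref{thlower} with accuracy $\varepsilon'=\varepsilon/(1+2/\varepsilon+\kappa)$, and call $k_1$ the resulting integer. Let $\Pi$ be a prior and let $m$ satisfy (i) to (iii) of that theorem. By (ii), (iii) and (\ref{Lambda}),
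\begin{align}\label{link}
E\Lambda(J_\eta(\sigma_S))\le E\Lambda(\cI_m)+\kappa\varepsilon'\le Er(\cI_m)+\varepsilon.
\end{align}
By (i), the right-hand side is at most $\int R_n(T,\eta)\Pi(d\eta)+2\varepsilon$. So Lemma \ref{lemminimax} applies with $\cH_0=\cH$, size $n+k_1$ and $g=R_n(T,\cdot)+2\varepsilon\le3$. Take $k=k_1+k_0$.
\end{proof}

For a class $\cH_0\subset\cH$, define the minimax risk and the predictive information bound by
\begin{align*}
\mathcal R_n(\cH_0)=\inf_T\sup_{\eta\in\cH_0}R_n(T,\eta),\qquad\mathcal B_{n,k}(\cH_0)=\sup_\Pi\frac1k\sum_{m=n+1}^{n+k}Er(\cI_m),
\end{align*}
where $\Pi$ ranges over the priors on $\cH_0$.

\begin{theorem}[efficiency bound]\label{thminimax}
Assume (a1) to (a3) and fix $\varepsilon>0$. There exist integers $k_1$, $k$ and $n_0$ such that, for all $n\ge n_0$ and all nonempty $\cH_0\subset\cH$,
\begin{align*}
\mathcal R_{n+k}(\cH_0)-\varepsilon\le\mathcal B_{n,k_1}(\cH_0)\le\mathcal R_n(\cH_0)+\varepsilon.
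\end{align*}
The first inequality is achieved by the $Z$-estimator of a learner.
\end{theorem}

\begin{proof}
We keep the constants of the previous proof, and again allow $6\varepsilon$ in place of $\varepsilon$. Averaging Theorem \ref{thlower}(i) over $m$, and using $r\le1$ for the exceptional values, gives $\mathcal B_{n,k_1}\le\mathcal R_n+2\varepsilon'$. Conversely, for every prior on $\cH_0$, some nonexceptional $m$ satisfies $Er(\cI_m)\le\mathcal B_{n,k_1}+\varepsilon'$. By (\ref{link}), Lemma \ref{lemminimax} applies with the constant function $g=\mathcal B_{n,k_1}+2\varepsilon$.
\end{proof}

\begin{remark}
If $k$ is allowed to tend to infinity with $n$, however slowly, then $\varepsilon$ can be replaced by $o(1)$ in both theorems. For a given prior the learner is explicit: it fits the score of the predictive density. The learner that matches a given estimator at all $\eta$ comes from a minimax argument, and we make no claim about the cost of computing it.
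\end{remark}

\subsection{Adaptation}\label{s34}

Let $\cH_n$ be a sequence of classes satisfying (a1) and (a2) with the same $B$ and $\cF$, on covariate spaces that may depend on $n$. Given sample sizes $N_n$, we say that \emph{adaptation is possible} if there are estimators $T_n$ such that
\begin{align*}
\limsup_n\sup_{\eta\in\cH_n}\{R_{N_n}(T_n,\eta)-r(I_\eta)\}\le0.
\end{align*}
We say that \emph{the score is learnable} if there are estimators $\w s_n$, based on $N_n$ pairs $(X_i,e_i)$, such that
\begin{align}\label{learnable}
\sup_{\eta\in\cH_n}E_\eta\big[|D|^2\{\w s_n(X,e)-s_\eta(X,e)\}^2\big]\to0,
\end{align}
where $(X,D,e)$ is a new observation.

\begin{theorem}\label{thadapt}
Assume (a3), with the support of $\lambda$ spanning $\R^p$, and let $k_n\to\infty$. If adaptation is possible with $n$ observations, then the score is learnable with $n+k_n$ observations. If the score is learnable with $n$ observations, then adaptation is possible with $n+k_n$ observations.
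\end{theorem}

\begin{proof}
Suppose that adaptation is possible and fix $\varepsilon$. For large $n$, the proof of Theorem \ref{thcomplete} and (\ref{learner}) give a learner of size $n+k_1$ with
\begin{align*}
E_\eta\Lambda(J_\eta(\psi_S))\le r(I_\eta)+4\varepsilon\qquad\text{on }\cH_n.
\end{align*}
With $a=c^TI^{-1}c$, we have
\begin{align*}
-\nabla r(I)=\int_{c\ne0}\Phi'(a^{-1/2})\,a^{-3/2}\,I^{-1}cc^TI^{-1}\lambda(dc).
\end{align*}
This matrix is positive definite and continuous in $I$. So it is $\succeq c_1>0$ on the compact set $\{4b\preceq I\preceq B^2\iota\}$, where $c_1$ does not depend on $\varepsilon$. Now $\Lambda$ is convex and equals $r$ near $I_\eta$, and $J_\eta(\psi_S)\preceq I_\eta$. Hence
\begin{align*}
\Lambda(J_\eta(\psi_S))\ge r(I_\eta)+c_1\tr\{I_\eta-J_\eta(\psi_S)\}.
\end{align*}
By (\ref{defJ}), the error (\ref{learnable}) of $\psi_S$ is at most $4\varepsilon/c_1$.

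Conversely, let $\gamma_n\to0$ be the supremum in (\ref{learnable}). By (\ref{bayes}), $\sigma_S$ minimizes the average of this error under any prior on $\cH_n$. For $S$ of size $n$, we thus have $E\tr\{I_\eta-J_\eta(\sigma_S)\}\le\gamma_n$. Lemma \ref{lemminimax} applies with $m=n$ and $g(\eta)=r(I_\eta)+\kappa\gamma_n$.

In both directions we conclude by letting $\varepsilon$ tend to zero sufficiently slowly.
\end{proof}

\section{Application to weighted regression}\label{s4}

We return to the model $Y=\beta^Td(X)+e$ of Example \ref{exsym}. We assume that $0<|d|\le B$, that $E[d(X)d(X)^T]\succeq1/B$, that $X$ has a density with respect to $\mu$, and that (a2) holds with a family of even densities.

\subsection{The complete class}

By Lemma \ref{lemdict}, the dictionary can be taken odd. Let $\rho_j$ be a primitive of $\psi_j$. The auxiliary signs of Example \ref{exsym} cancel in the first-step criterion and in the estimating equation. The latter becomes the first-order condition for
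\begin{align*}
\beta\mapsto\sum_{i=1}^N\sum_{j=1}^K\w w_{ij}\,\rho_j\big(|Y_i-\beta^Td(X_i)|\big).
\end{align*}
The weights $\w w_{ij}$ are computed from $X_i$ and from the covariates and absolute residuals of the other observations, to which fresh random signs are attached. This is the criterion of Portier (2015, Section 4), with finitely many smooth and bounded losses in place of a single convex one. Theorems \ref{thcomplete} to \ref{thadapt} hold for it without change.

\begin{remark}
Non-quadratic losses arise even when the errors are conditionally Gaussian. If the variance at $x$ is not determined by the data, the predictive density $q_{S,x}$ is a scale mixture and its score is not linear.
\end{remark}

\begin{remark}
Symmetry is essential to our proofs, through the reduction to model (\ref{model}). We do not claim that the results hold under the sole assumption $E(e|X)=0$.
\end{remark}

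\subsection{A variance driven by one unknown covariate}

The following example shows that a fixed fraction of the sample can separate full adaptation from no adaptation at all. A comparison that lost a constant factor in the sample size would therefore not determine the efficiency bound.

Let $X=(X^1,\ldots,X^q)$ be uniform on $\{0,1\}^q$ and let $Y=\beta+e$. Let $\phi_0$ and $\phi_1$ be centred normal densities with distinct variances $v_0$ and $v_1$. The class $\cH_n$ consists of the $q$ laws under which $e$ has conditional density $\phi_{X^j}$, for some $j\le q$. Put
\begin{align*}
\bar\phi=\frac{\phi_0+\phi_1}2,\qquad c^*=\frac12\sum_{a=0,1}\int\phi_a\log\frac{\phi_a}{\bar\phi}.
\end{align*}

\begin{theorem}
Assume (a3) and $n^{-1}\log q\to c$. Then $\mathcal R_n(\cH_n)$ tends to $r\{(v_0^{-1}+v_1^{-1})/2\}$ if $c<c^*$, and to $r(\int\bar\phi'^2/\bar\phi)$ if $c>c^*$.
\end{theorem}

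\begin{proof}
For a sample $S$ of $n+o(n)$ pairs, put $\ell_j=\prod_i(\phi_{X_i^j}/\bar\phi)(e_i)$. For the true index $j^*$ we have $n^{-1}\log\ell_{j^*}\to c^*$ in probability. For every other index, $E\ell_j=1$.

Suppose that $c<c^*$. By Markov's inequality and a union bound, the maximizer of $\ell_j$ equals $j^*$ with probability tending to one. So the score is learnable with $n-\lceil\sqrt n\rceil$ observations, and Theorem \ref{thadapt} gives the upper bound. The lower bound is Theorem \ref{thlower} for a point mass.

Suppose that $c>c^*$, and let $\Pi$ be uniform. The density of $S$, with respect to the law under which the $e_i$ have density $\bar\phi$ independently of the $X_i$, is $q^{-1}\sum_j\ell_j$. It is therefore smaller than $t$ with probability at most $t$. Hence $\Pi(j^*|S)=\ell_{j^*}/\sum_j\ell_j\to0$ in probability, and
\begin{align*}
E\sum_j\Pi(j|S)^2=E\,\Pi(j^*|S)\to0.
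\end{align*}
The predictive density gives the weight $\sum_j\Pi(j|S)X_0^j$ to $\phi_1$. Given $S$, this weight has mean $1/2$ and variance $\sum_j\Pi(j|S)^2/4$. It follows that $\sigma_S(M_0)-s_{\bar\phi}(e_0)\to0$ in probability, and in $L_2$ by uniform integrability. Thus $\cI_m\to\int\bar\phi'^2/\bar\phi$ in probability for $m=n+O(1)$, and Theorem \ref{thlower} gives the lower bound. Since the $e_i$ are independent with marginal density $\bar\phi$, it is attained by the maximum likelihood estimator of location for $\bar\phi$.
\end{proof}

\section{Appendix: compact families of densities}

\begin{lemma}\label{lemF}
Under (a2), $\cF$ is relatively compact for the norm $\|f\|_1+\|f'\|_1$, and we have $\iota<\infty$ and $c_0>0$. Moreover,
\begin{align*}
&\sup_{f\in\cF}\int s_f^2\one\{|s_f|>t\}f\to0&&\text{as }t\to\infty,\\
&\sup_{f\in\cF}\big\|\sqrt{f(\cdot-t)}-(1+ts_f/2)\sqrt f\big\|_2=o(|t|)&&\text{as }t\to0,\\
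&\omega(t):=\sup_{f\in\cF}\big\|f'-t^{-1}\{f(\cdot+t)-f\}\big\|_1\to0&&\text{as }t\to0.
\end{align*}
\end{lemma}

\begin{proof}
Write $u=\sqrt f$, so that $f'=2uu'$ and $s_f\sqrt f=-2u'$ almost everywhere. The map $u\mapsto(u^2,2uu')$ is continuous from $H^1$ to $L_1\times L_1$. This gives the compactness, and hence the claims on $\iota$ and $c_0$. The last two limits hold because a difference quotient is an average of translates of the derivative, and translation is uniformly continuous on compact subsets of $L_2$ and of $L_1$.

For the first limit, let $t_n\to\infty$ and $f_n\in\cF$. Passing to a subsequence, we may suppose that $(u_n,u_n')\to(u,u')$ in $L_2$ and almost everywhere. With $A_n=\{2|u_n'|>t_nu_n\}$,
\begin{align*}
\int_{A_n}u_n'^2\le2\|u_n'-u'\|_2^2+2\int_{A_n}u'^2.
\end{align*}
We have $\one_{A_n}\to0$ almost everywhere on $\{u>0\}$, and $u'=0$ almost everywhere on $\{u=0\}$. Dominated convergence ends the proof.
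\end{proof}

\begin{lemma}\label{lemdict}
Assume (a2) and let $\delta>0$. There is a dictionary such that $\min_j\int(\psi_j-s_q)^2q\le\delta$ for every $q$ in the convex hull of $\cF$. If the elements of $\cF$ are even, the $\psi_j$ can be taken odd.
\end{lemma}

\begin{proof}
Put $W_q(\psi)=-\int(2\psi q'+\psi^2q)$, so that $\int(\psi-s_q)^2q=\int s_q^2q-W_q(\psi)$. Choose $t$ such that $\int(|s_f|-t)_+^2f\le\delta/4$ on $\cF$. If $q=\sum_ia_if_i$, then $s_q$ is the average of the $s_{f_i}$ with weights $a_if_i/q$. By Jensen's inequality, the same bound holds for $q$. Let $\Psi$ be the set of smooth, compactly supported functions bounded by $t$, restricted to odd functions in the even case. Approximating $\max(-t,\min(t,s_q))$ in $L_2(q)$, we get
\begin{align*}
\sup_{\psi\in\Psi}W_q(\psi)\ge\int s_q^2q-\delta/4.
\end{align*}
For $\psi\in\Psi$, the map $q\mapsto W_q(\psi)$ is $(2t+t^2)$-Lipschitz for the norm $\|q\|_1+\|q'\|_1$. The convex hull of $\cF$ is totally bounded for this norm, so it contains a finite net $q_1,\ldots,q_K$ of radius $\delta/\{4(2t+t^2)\}$. Let $\psi_j\in\Psi$ maximize $W_{q_j}$ up to $\delta/4$. If $q_j$ is the element of the net closest to $q$, then
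\begin{align*}
W_q(\psi_j)\ge\sup_\Psi W_q-3\delta/4\ge\int s_q^2q-\delta,
\end{align*}
which is the required bound.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\item Bickel, P. J. and C. A. J. Klaassen (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. \emph{Adv. in Appl. Math.} 7, 55--69.
\item Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. \emph{Ann. Statist.} 10, 1224--1233.
\item Feng, O. Y., Y.-C. Kao, M. Xu and R. J. Samworth (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.
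\item Ingster, Yu. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} 15, 1548--1562.
\item Manski, C. F. (1984). Adaptive estimation of non-linear regression models. \emph{Econometric Rev.} 3, 145--194.
\item Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 385--403.
\item Mou, W., M. J. Wainwright and P. L. Bartlett (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.
\item Portier, F. (2015). Efficiency of $Z$-estimators indexed by the objective functions. arXiv:1509.04413.
\item Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. 23rd ACM--SIAM Symposium on Discrete Algorithms}, 373--387.
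\item Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
\item Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \emph{Econometrica} 55, 875--891.
\item Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. \emph{Statist. Sci.} 17, 286--327.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\item Soloff, J. A., R. F. Barber and R. Willett (2024). Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.} 25; arXiv:2301.12600.
\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
\item van der Vaart, A. W. (1988). Estimating a real parameter in a class of semiparametric models. \emph{Ann. Statist.} 16, 1450--1474.
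\end{list}

\end{document}
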